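\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nrm}[1]{\lVert#1\rVert}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Hel}{\mathrm{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}

\begin{document}
\title{Optimal quantum algorithms for sparse zero-sum games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the quantum complexity of finding an $\eps$-approximate Nash equilibrium of a zero-sum game with at most $s$ non-zero payoffs in each row and column. Up to logarithmic factors it is $\min\{\sqrt{s}/\eps^2,\,s/\eps\}$. This improves the $\Ot(\sqrt s/\eps^{3.5})$ bound of van Apeldoorn and Gily\'en. Both upper bounds hold for time as well as queries, the first with quantum-readable classical memory and the second with random access to qubits. We also show that the randomized complexity is larger by a factor $\widetilde\Theta(\sqrt s)$ at every precision. As an application we obtain quantum solvers for sparse LPs with complexity $\Ot(\min\{\sqrt s\gamma^2,\,s\gamma\})$, where $\gamma$ is the scale-invariant inverse precision.
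\end{abstract}

\section{Introduction}
In a \emph{matrix game} Alice picks a row $i$ of a matrix $A\in[-1,1]^{n\times m}$, Bob picks a column $j$, and Bob pays Alice $A_{ij}$. Randomized strategies are points $x\in\Delta^n$ and $y\in\Delta^m$ of the probability simplices, and the \emph{value} of the game is $\min_y\max_x x^TAy$. We call $(x,y)$ an \emph{$\eps$-equilibrium} if
\[
\max_i\,(Ay)_i-\min_j\,(A^Tx)_j\le\eps .
\]
The value lies between these two terms, so both strategies are then $\eps$-optimal. The game is \emph{$s$-sparse} if no row or column of $A$ has more than $s$ non-zero entries.

Grigoriadis and Khachiyan~\cite{GK} find an $\eps$-equilibrium in randomized time $\Ot((n+m)/\eps^2)$. Van Apeldoorn and Gily\'en~\cite{AG} observed that this becomes $\Ot(s/\eps^2)$ for sparse games. They gave quantum algorithms with complexity $\Ot(\sqrt{n+m}/\eps^3)$ for dense games and $\Ot(\sqrt s/\eps^{3.5})$ for sparse games; see also~\cite{LCW}. The dense bound was improved to $\Ot(\sqrt{n+m}/\eps^{2.5}+1/\eps^3)$ by Bouland et al.~\cite{BGJST}, and Gao et al.~\cite{GJLW} proved a related bound. Recently Sannia et al.~\cite{SJLM} showed that $\Ot((n+m)/\eps^{4/3})$ queries suffice and that $\Omega(\sqrt{\max\{n,m\}\min\{n,m,1/\eps\}})$ are needed. A precision-dependent lower bound for dense games is also reported in~\cite{Senge}.

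Uniform strategies solve a square sparse game once $n\ge 2s/\eps$. For square games the dense algorithms therefore give $\Ot(\sqrt s/\eps^3)$ time and $\Ot(s/\eps^{7/3})$ queries. We know of no better quantum bounds in terms of $s$ and $\eps$ in the literature. Classically, Carmon et al.~\cite{CJST20} achieve time $\Ot(\mathrm{nnz}+\sqrt{s\cdot\mathrm{nnz}}/\eps)$, which includes reading all $\mathrm{nnz}$ non-zero entries.

We show that the complexity of finding an $\eps$-equilibrium of an $s$-sparse game is
\[
\widetilde\Theta\left(\min\left\{\frac{\sqrt s}{\eps^2},\frac{s}{\eps}\right\}\right)\ \text{quantumly}
\qquad\text{and}\qquad
\widetilde\Theta\left(\min\left\{\frac{s}{\eps^2},\frac{s^{3/2}}{\eps}\right\}\right)\ \text{classically.}
\]
So the quantum speed-up is a factor $\sqrt s$ at every precision. Section~\ref{sec:classical} gives a multiplicative-weights method that runs for $\Ot(1/\eps)$ rounds and needs only crude matrix-vector products in most of them. Section~\ref{sec:high} implements it in quantum time $\Ot(s/\eps)$ (Theorem~\ref{thm:high}), and Section~\ref{sec:low} in time $\Ot(\sqrt s/\eps^2)$ (Theorem~\ref{thm:low}). Taking $s=\max\{n,m\}$ covers dense games too. Section~\ref{sec:lower} proves the matching lower bounds, which concern finding strategies rather than estimating the value. Section~\ref{sec:lp} treats LPs.

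Several ingredients have precedents. Paying for prediction errors with the movement of the iterates is the idea behind optimistic mirror descent~\cite{RS}. Estimating products with differences of iterates comes from~\cite{CJST19}. Regularization at geometrically spaced scales appears in~\cite{AZ}, and telescoping approximations for games in~\cite{KOS}. Exponential weights were maintained lazily through Taylor expansions in~\cite{CJST20}. Our choice of active strategies in Section~\ref{sec:low} follows the pattern of Clarkson's constraint sampling~\cite{Clarkson}, which has quantum versions in~\cite{OV}, and uses a net argument as in~\cite{HW}. The separate treatment of light and heavy indices there, and the way of sampling the heavy ones, are from~\cite{AG}.

\paragraph{Notation.}
The all-one vector is $e$, and $|B|$ is the entrywise absolute value of $B$. Intervals $(a,b]$ consist of integers. For non-negative vectors of sum at most $1$, the Hellinger distance is $\Hel(p,q)=\nrm{\sqrt p-\sqrt q}_2$. Its square is jointly convex, and $\Hel(p,q)^2\le\nrm{p-q}_1\le2\Hel(p,q)$. Throughout $\eps\le 1$, the allowed failure probability is $\delta$, and $\Ot$ hides factors polylogarithmic in $nm/(\eps\delta)$. ``With high probability'' means except with probability $\xi=(\eps\delta/(2nm))^{c}$, for a constant $c$ as large as needed. A union bound then covers all subroutine calls.

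\paragraph{Computational model.}
As in~\cite{AG}, a \emph{sparse oracle} returns any requested entry of $A$, or the position of the $r$-th non-zero entry of a row or column if there is one. Strategies are output as classical lists of their non-zero entries. Time counts queries, two-qubit gates, classical operations, and accesses to a classical memory that can be read in superposition (QCRAM). This is the model of~\cite{AG}, although we may use as much memory as time. Numbers have $\Ot(1)$ bits. The $\Ot(s/\eps)$ \emph{time} bound additionally uses the random access gate $|i,b,x\rangle\mapsto|i,b\oplus x_i,x\rangle$ on a quantum register $x$. The query bounds and the $\Ot(\sqrt s/\eps^2)$ time bound do not need it.

\section{Classical algorithm}\label{sec:classical}
We start with the standard reduction to symmetric games~\cite{GKT,GK}. Let $A'=A+2ee^T$, $N=n+m+1$, and
\[
B=\frac13\begin{pmatrix}0&A'&-e\\-A'^T&0&e\\e^T&-e^T&0\end{pmatrix}.
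\]

\begin{lemma}\label{lem:sym}
If $z=(x,y,w)\in\Delta^N$ satisfies $Bz\le(\eps/300)e$, then $(x/\nrm x_1,y/\nrm y_1)$ is an $\eps$-equilibrium, and $(w+\eps/100)/\nrm y_1-2$ is within $\eps$ of the value.
\end{lemma}
\begin{proof}
Put $\beta=\eps/100$, $X=\nrm x_1$ and $Y=\nrm y_1$. The hypothesis says that $A'y\le(w+\beta)e$, $A'^Tx\ge(w-\beta)e$ and $X-Y\le\beta$. The entries of $A'$ lie in $[1,3]$, so $Y\le w+\beta$ and $w\le3X+\beta$. Hence $1=X+Y+w\le7X+3\beta$, which gives $X,Y\ge1/8$. Both claims follow from
\[
\frac{w+\beta}{Y}-\frac{w-\beta}{X}=\frac{w(X-Y)}{XY}+\frac\beta X+\frac\beta Y\le80\beta.\qedhere
\]
\end{proof}

From now on we use only the following properties. The matrix $B$ is skew-symmetric and $B=B^\circ+C$, where all three matrices have entries in $[-1,1]$. The matrix $B^\circ$ is $s$-sparse and has a sparse oracle. The set $[N]$ is split into $O(1)$ known intervals, called \emph{blocks}, and $C$ is known and constant on each product of two blocks.

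The algorithm produces $z_1,\dots,z_T\in\Delta^N$, where $T=2^L\ge4$. Set $z_t=0$ for $t\le0$ and $S_t=\sum_{\tau\le t}z_\tau$. A \emph{dyadic interval} is a set $I=(a_I,a_I+h]\subseteq(0,T]$, where $h=|I|$ is a power of two dividing $a_I$. Let $\mu_I$ be the average of $z_t$ over the \emph{preceding} interval $(a_I-h,a_I]$. If $I$ is proper, meaning $I\neq(0,T]$, let $I'$ be its parent and define
\[
d_I=\mu_I-\mu_{I'},\qquad \phi_I(t)=\begin{cases}t-a_{I'}&t\in I,\\0&t\notin I.\end{cases}
\]
For $t\in I$ consider the extrapolation $P_I(t)=S_{a_I}+(t-a_I)\mu_I$. Whether $I$ is a left or a right child, $P_I(t)=S_{a_{I'}}+(t-a_{I'})\mu_I$. Thus $P_I(t)-P_{I'}(t)=\phi_I(t)d_I$. Since $P_{(0,T]}=0$, telescoping gives
\begin{equation}\label{eq:tele}
S_{t-1}+z_{t-1}=\sum_{I\text{ proper}}\phi_I(t)\,d_I .
\end{equation}
We will use estimates $v_I$ of $Bd_I$ that satisfy
\begin{equation}\label{eq:tol}
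\nrm{v_I-Bd_I}_\infty\le\frac{\Hel(\mu_I,\mu_{I'})+1/T}{|I|}.
\end{equation}
Only $T/h$ of these products need relative precision $1/h$. If the cost of a product is linear in $h$, then the total cost is linear in $TL$.

To tolerate these errors, we tie each iterate to its predecessors at all time scales. Let
\[
\lambda_\ell=2^{-\ell}\quad(\ell\in[L]),\qquad \omega_r=\sum_{\ell=1}^L\lambda_\ell^2(1-\lambda_\ell)^{r-1}\quad(r\ge1),\qquad \eta=\frac1{4000L^3},\qquad\nu=\frac1{NT^2}.
\]
Then
\begin{equation}\label{eq:omega}
\bar\omega:=\sum_r\omega_r=\sum_\ell\lambda_\ell\le1,\qquad\sum_r r\omega_r=L,\qquad\omega_r\ge\frac1{11r^2}\quad(r\le T).
\end{equation}
For the last bound, keep one term with $r\le2^\ell\le2r$.

In round $t$ only the indices in an \emph{active set} $G_t$ may be played. Put $G_t=\emptyset$ for $t\le0$. Let $\hat z_t(i)=z_t(i)$ for $i\in G_t$ and $\hat z_t(i)=\nu$ otherwise.

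\begin{algorithm}[H]
\caption{Main algorithm}\label{alg:main}
\begin{algorithmic}
\For{$t=1,\dots,T$}
\State Choose a non-empty set $G_t\supseteq G_{t-1}$
\State For each proper dyadic $I$ with $a_I=t-1$, take some $v_I$ satisfying \eqref{eq:tol}
\State $g_t\gets\sum_I(\phi_I(t)-\phi_I(t-1))\,v_I$
\State Let $z_t$ be the distribution on $G_t$ with $z_t(i)\propto\exp\Big(\frac1{\bar\omega}\big(\eta g_t(i)+\sum_{r\ge1}\omega_r\ln\hat z_{t-r}(i)\big)\Big)$
\EndFor
\end{algorithmic}
\end{algorithm}

The sum over $r$ is a combination of $L$ exponential moving averages, so it can be updated in $O(L)$ operations per index. We first prove a guarantee that holds for every choice of the $G_t$ and $v_I$, and then turn to the cost.

\begin{lemma}\label{lem:regret}
There is an $R=O(L^4\log(NT))$ such that, whenever $0\le a<b\le T$ and $i\in G_{a+1}\setminus G_a$,
\[
(BS_b)_i-(BS_a)_i\le R .
\]
\end{lemma}
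\begin{proof}
For an interval $J\subseteq(0,T]$ define
\[
\D(J)=\sum_{t,t'\in J,\ t'<t}\frac{\Hel(z_t,z_{t'})^2}{(t-t')^2},
\]
and let $\D=\D((a,b])$. Write $f_I=v_I-Bd_I$, so that $\nrm{f_I}_\infty\le2/|I|$. By \eqref{eq:tele},
\[
g_t=Bz_t+E_t-E_{t-1},\qquad\text{where }E_t=B(z_{t-1}-z_t)+\sum_I\phi_I(t)f_I .
\]
As $\phi_I\le2|I|$, we have $\nrm{E_t}_\infty\le2+4L$. Using $z_t^TBz_t=0$, and summing over $t\in(a,b]$,
\begin{equation}\label{eq:split}
\sum_t(Bz_t)_i\le\sum_t\big(g_t(i)-\langle g_t,z_t\rangle\big)+\sum_t\langle E_t-E_{t-1},z_t\rangle+O(L).
\end{equation}

\emph{The first sum.} For $j\in G_t$, the quantity $\eta g_t(j)-\sum_r\omega_r\ln(z_t(j)/\hat z_{t-r}(j))$ does not depend on $j$. Hence
\[
\eta\big(g_t(i)-\langle g_t,z_t\rangle\big)=\sum_r\omega_r\ln\frac{\hat z_t(i)}{\hat z_{t-r}(i)}-\sum_r\omega_r\sum_{j\in G_t}z_t(j)\ln\frac{z_t(j)}{\hat z_{t-r}(j)} .
\]
For fixed $r$ the first logarithm telescopes over $t$ to at most $r\ln(1/\nu)$, because $\hat z_t(i)\le1$ always and $\hat z_t(i)=\nu$ for $t\le a$. By $\ln x\ge2(1-x^{-1/2})$, the sum over $j$ is at least
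\[
2-2\sum_j\sqrt{z_t(j)z_{t-r}(j)}-2\sqrt{N\nu}\ \ge\ \Hel(z_t,z_{t-r})^2-2/T.
\]
With \eqref{eq:omega} we obtain
\begin{equation}\label{eq:first}
\sum_t\big(g_t(i)-\langle g_t,z_t\rangle\big)\le\frac{L\ln(1/\nu)+2}{\eta}-\frac{\D}{11\eta}.
\end{equation}

\emph{A bound on diameters.} For every interval $J\subseteq(0,T]$ we claim that
\begin{equation}\label{eq:diam}
\max_{t,t'\in J}\Hel(z_t,z_{t'})^2\le16L^2\D(J).
\end{equation}
Given $t\in J$, take intervals $J=J_0\supset J_1\supset\dots\supset J_q=\{t\}$ with $|J_{p+1}|=\lceil|J_p|/2\rceil$, so that $q\le L$. Let $\zeta_p$ be the average of $\sqrt{z_\tau}$ over $J_p$. By convexity,
\[
\nrm{\zeta_{p+1}-\zeta_p}_2^2\le\frac{2}{|J_p|^2}\sum_{\tau,\tau'\in J_p}\Hel(z_\tau,z_{\tau'})^2\le4\D(J).
\]
So every $\sqrt{z_t}$ is within $2L\sqrt{\D(J)}$ of $\zeta_0$, which proves \eqref{eq:diam}.

\emph{The second sum.} By summation by parts, the term $B(z_{t-1}-z_t)$ of $E_t$ contributes at most $4+\sum_t\nrm{z_t-z_{t-1}}_1^2\le8+4\D$.

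An interval $I$ of length $h$ contributes $\sum_tc_I(t)\langle f_I,z_t\rangle$, where $c_I(t)=\phi_I(t)-\phi_I(t-1)$. Over all integers $t$, the numbers $c_I(t)$ have sum $0$ and absolute sum at most $4h$. Let $\hat I=(a_I-3h,a_I+2h]$. This interval contains the support of $c_I$ and all rounds averaged in $\mu_I$ and $\mu_{I'}$. For each $h$, at most $10$ of the $\hat I$ meet $(a,b]$ without being contained in it, and each of these contributes at most $8$.

If $\hat I\subseteq(a,b]$, let $\delta_I$ be the Hellinger diameter of the iterates in $\hat I$. Then $\nrm{\sum_tc_I(t)z_t}_1\le4h\delta_I$, and $\Hel(\mu_I,\mu_{I'})\le\delta_I$ by joint convexity. By \eqref{eq:tol} and \eqref{eq:diam}, the contribution of $I$ is at most
\[
4\delta_I(\delta_I+1/T)\le64L^2\D(\hat I)+6/T .
\]
There are fewer than $2T$ intervals, and each round lies in at most $5L$ of the $\hat I$. So the second sum in \eqref{eq:split} is at most $(320L^3+4)\D+O(L)$. Since $1/(11\eta)\ge324L^3$, the last term of \eqref{eq:first} cancels this multiple of $\D$.
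\end{proof}

Perturbing the entries of each $g_t$ by $1/T$ in the update adds at most $2$ to \eqref{eq:first}, so rounding errors are harmless.

If all indices are active from the start, then $BS_T/T\le(R/T)e$, and $T=\Ot(1/\eps)$ rounds suffice. We cannot afford to write down all the iterates. The next lemma maintains them implicitly.

\begin{definition}
We have \emph{sampling access with bound $\rho$} to $d\in\R^N$ if $\rho$ is known, there is a distribution $q$ with $|d_j|\le\rho q_j$ for all $j$, and we can sample from $q$ and compute any $d_j$ and $q_j$ in time $\Ot(1)$ from a read-only data structure.
\end{definition}

\begin{lemma}\label{lem:lazy}
Let $\sigma\ge s$. Suppose that, given $h\ge1$ and sampling access with bound $\rho$ to $d$, we can with high probability list in time $\Ot(\sigma h)$ the non-zero entries of a vector within $\ell_\infty$-distance $\rho/h$ of $B^\circ d$. Then an $\eps$-equilibrium can be found with probability $1-\delta$ in time $\Ot(\sigma/\eps)$. All work outside this subroutine is classical and makes no queries.
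\end{lemma}
\begin{proof}
Take $G_t=[N]$ for all $t\ge1$. Let $z_t$ be the exact iterates determined by the estimates $v_I$ that we produce. We maintain implicit distributions $\tilde z_t$ with $\nrm{\tilde z_t-z_t}_1\le1/(16T^2)$, and define $\tilde\mu_I$ and $\tilde d_I$ from them. Let $\Lambda$ be a large constant multiple of $\log(NT)$.

\emph{Step 1: sparse estimates.} Step 4 provides sampling access to $\tilde d_I$ with a bound $\rho\le12\Hel(\tilde\mu_I,\tilde\mu_{I'})$. Estimate $B^\circ\tilde d_I$ to error $\tau=\rho/(36|I|)$ and delete all entries of absolute value at most $2\tau$. Call the result $v_I^\circ$; it is $0$ if $\rho=0$. Its error is at most $3\tau$, so $v_I=v^\circ_I+C\tilde d_I$ satisfies \eqref{eq:tol}. The term $1/T$ there covers the difference between $\tilde z$ and $z$.

A surviving entry has true absolute value at least $\tau$, and $\nrm{B^\circ\tilde d_I}_1\le s\rho$. Thus $v_I^\circ$ has $O(s|I|)$ non-zero entries and $\ell_1$-norm $O(s)$. Let $g^\circ_t=\sum_Ic_I(t)v_I^\circ$, with $c_I$ as in the previous proof. Each $c_I$ changes value at most four times and has absolute sum at most $4|I|$. Therefore
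\begin{equation}\label{eq:events}
\#\{(j,t):g^\circ_t(j)\ne g^\circ_{t-1}(j)\}=O(sTL),\qquad\sum_t\nrm{g_t^\circ}_1=O(sTL).
\end{equation}

\emph{Step 2: polynomial pieces.} We have $z_t\propto\exp(u_t)$, where $\bar\omega u_t=\eta g_t+\sum_r\omega_ru_{t-r}$ and $u_t=0$ for $t\le0$. By linearity, $u_t$ is the response $u_t^\circ$ to $g^\circ$ plus one scalar offset per block. We compute the offsets directly.

Fix an index $j$ and omit it from the notation. Put $\alpha_{\ell,t}=\lambda_\ell\sum_{r\ge0}(1-\lambda_\ell)^ru^\circ_{t-r}$. Then
\[
\bar\omega u^\circ_t=\eta g_t^\circ+\lambda^T\alpha_{t-1},\qquad\alpha_t=Q\alpha_{t-1}+\frac{\eta g^\circ_t}{\bar\omega}\lambda,\qquad Q=\mathrm{Id}-\mathrm{diag}(\lambda)+\frac{\lambda\lambda^T}{\bar\omega}.
\]
The matrix $Q$ is symmetric, and its eigenvalues $\theta_\ell$ lie in $[0,1]$ by Cauchy--Schwarz. Diagonalizing it gives numbers $\gamma_\ell\ge0$ of sum $\nrm\lambda_2^2/\bar\omega^2\le1$ such that
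\[
u^\circ_t=\frac{\eta g^\circ_t}{\bar\omega}+\eta\sum_\ell\gamma_\ell X_{\ell,t},\qquad X_{\ell,t+1}=\theta_\ell X_{\ell,t}+g_t^\circ,\qquad X_{\ell,1}=0 .
\]
Each $X_\ell$ has total variation at most $2\sum_t|g^\circ_t|$. While $g^\circ$ is constant, the increments of $X_\ell$ form a geometric sequence with ratio $\theta_\ell$.

Until $g^\circ$ first becomes non-zero, the index is \emph{untouched} and $u^\circ=0$. We cut the remaining time into \emph{pieces}. Suppose a piece starts at $t_0$, and $g^\circ$ last changed at $t_1\le t_0$. We plan it to be $[t_0,t_0+k]$, where $k\le t_0-t_1$ is maximal such that every $X_\ell$ would stay within $1$ of $X_{\ell,t_0}$ if $g^\circ$ stayed constant. Binary search finds $k$. If $g^\circ$ changes earlier, a new piece starts at that round. The length restriction causes $O(L)$ cuts per change of $g^\circ$. Every other planned cut uses up a unit of variation of some $X_\ell$. By \eqref{eq:events}, all indices together have $\Ot(sT)$ pieces. We schedule their ends, and the changes of $g^\circ$, in a priority queue.

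On a piece, with $D=X_{\ell,t_0+1}-X_{\ell,t_0}$,
\[
X_{\ell,t_0+r}=X_{\ell,t_0}+D\sum_{p\ge0}\binom r{p+1}(\theta_\ell-1)^p .
\]
If $(1-\theta_\ell)k\le\Lambda$, truncating at $p=O(\Lambda)$ causes error at most $\exp(-\Lambda)$. Otherwise $|D|\le\theta_\ell^{t_0-t_1}\mathrm{poly}(T)\le\exp(-\Lambda)\mathrm{poly}(T)$, and we treat $X_\ell$ as constant. Let $\kappa=\lfloor u^\circ_{t_0}\rfloor$, so that $u_t^\circ-\kappa\in[-1,2]$ on the piece. Composing with a Taylor polynomial of $\exp$, we compute in time $\Ot(1)$ a polynomial $p_j(t)$ of degree $O(\Lambda^2)$ that approximates $\exp(u^\circ_t-\kappa)$ on the piece with relative error $\exp(-\Omega(\Lambda))$. In particular $p_j(t)\in[1/4,8]$ there. Let $b_j$ be its vector of coefficients in the basis $1,t,t^2,\dots$; they need $\Ot(1)$ bits each. Untouched indices have $\kappa=0$ and $p_j=1$.

\emph{Step 3: buckets.} A \emph{bucket} consists of the indices of one block that have the same current $\kappa$. Each bucket has a binary tree over the block. A node stores the number of bucket members below it, and the sums of $b_j$ and of $b_jb_j^T$ over them. Nodes are allocated when first modified. Starting a piece then costs $\Ot(1)$.

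In round $t$ we set $\tilde z_t(j)=\beta(t)p_j(t)$, where $\beta(t)$ depends only on the bucket. It is $0$ if the bucket is empty or lies more than $\Lambda$ below the highest non-empty bucket of its block. For the other $O(\Lambda)$ buckets it is proportional to $\exp(\kappa+\text{block offset})$, normalized using the sums at the roots. The discarded mass is $O(N\exp(-\Lambda))$, so $\tilde z_t$ has the required accuracy. We also obtain the block sums of $\tilde z_t$, and hence the vectors $C\tilde d_I$.

Whenever $\beta(t)\ne0$ we record the moments $\sum_{t'\le t}\beta(t')t'^{\,p}$ up to the degree of the polynomials. Since $\beta\le4$, they need $\Ot(1)$ bits. With each piece we record the sum of $\tilde z_t(j)$ over all earlier rounds. Any prefix sum of $\tilde z_t(j)$ can now be computed in time $\Ot(1)$.

\emph{Step 4: sampling access.} Let $I=(a,a+h]$, and suppose round $a$ has just ended. Temporarily remove from its bucket each index that started a piece in $(a-3h,a]$, and make it a \emph{group} of its own. The other groups are what remains of the $\Ot(h)$ buckets whose $\beta$ is non-zero somewhere in $(a-3h,a]$. Outside these groups $\tilde d_I$ vanishes. Each piece causes at most $3L$ removals, so the total cost over all $I$ is $\Ot(sT)$.

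Write $d=\tilde d_I$ and $m_j=\tilde\mu_I(j)+\tilde\mu_{I'}(j)$. In a group coming from a bucket, $d_j=\langle b_j,y\rangle$ for a single vector $y$ given by the moments. So the tree gives the sum of $d_j^2$ below any node. Let $\bar d$ be the root mean square of $d$ on a group $\mathcal G$. Give $j\in\mathcal G$ the weight $(d_j^2/\bar d+\bar d)/2\ge|d_j|$, or $0$ if $\bar d=0$. We sample proportionally to these weights by choosing a group and descending its tree.

Within a group the $m_j$ differ by a factor of at most $32$, because $p_j\in[1/4,8]$. The total weight is therefore
\[
\rho=\sum_{\mathcal G}\Big(|\mathcal G|\sum_{j\in\mathcal G}d_j^2\Big)^{1/2}\le\sum_{\mathcal G}\Big(32\sum_{j\in\mathcal G}m_j\sum_{j\in\mathcal G}\frac{d_j^2}{m_j}\Big)^{1/2}\le12\,\Hel(\tilde\mu_I,\tilde\mu_{I'}).
\]
The last step uses Cauchy--Schwarz, $\sum_jm_j\le2$ and $\sum_jd_j^2/m_j\le2\Hel(\tilde\mu_I,\tilde\mu_{I'})^2$.

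\emph{Step 5: output.} Let $\bar z$ be the average of the $\tilde z_t$. Only $\Ot(sT)$ indices were touched, and the untouched indices of a block all have the same weight. If a block has more than $sT$ untouched indices, spread their mass evenly over $sT$ of them. This preserves $C\bar z$ and changes each entry of $\bar z$ by at most $1/(sT)$. The result can be listed in time $\Ot(sT)$ and satisfies $B\bar z\le\frac{R+2}Te$. Lemma~\ref{lem:sym} applies for a suitable $T=\Ot(1/\eps)$. The products take time $\sum_I\Ot(\sigma|I|)=\Ot(\sigma T)$.
\end{proof}

A first consequence is the classical bound against which we measure the quantum speed-up. It has no additive term for reading the input.

\begin{theorem}\label{thm:classical}
A randomized algorithm finds an $\eps$-equilibrium of an $s$-sparse game with probability $1-\delta$ using $\Ot(s^{3/2}/\eps)$ time and queries.
\end{theorem}
\begin{proof}
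We implement the subroutine of Lemma~\ref{lem:lazy}. Draw a Poisson number of samples from $q$, with mean $K=4\sqrt s\,h$. The indices appear independently, $j$ with probability $\pi_j=1-\exp(-Kq_j)$. Put $d'_j=d_j/\pi_j$ if $j$ appears and $d'_j=0$ otherwise. Then $d_j'$ has mean $d_j$, and for $q_j>0$ its variance is $d_j^2/(\exp(Kq_j)-1)\le2\rho^2/K^2$. So each entry of $B^\circ d'$ has variance at most $\rho^2/(8h^2)$. Computing $B^\circ d'$ takes time $\Ot(sK)$ with high probability. The entrywise median of $\Ot(1)$ repetitions has the required accuracy, so we may take $\sigma=s^{3/2}$.
\end{proof}

\section{Quantum implementation of the algorithm}\label{sec:quantum}
We give two implementations. The first keeps every index active and speeds up the products in Lemma~\ref{lem:lazy}. It is the better one when $\eps\le1/\sqrt s$. The second activates only a few indices, which it finds by quantum search.

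\subsection{Technical lemmas}
A \emph{sampler} is a unitary circuit followed by a measurement, and we may also run its inverse. A classical $\Ot(1)$-time sampling procedure that only reads its data structure gives a sampler of cost $\Ot(1)$ with QCRAM.

\begin{lemma}[Amplitude estimation and amplification~\cite{BHMT}]\label{lem:ae}
Suppose a sampler accepts with probability $p$.
\begin{enumerate}
\item With $\Ot(Q)$ uses we can estimate $p$ to error $O(\sqrt p/Q+1/Q^2)$ with high probability.
\item Given $p_0\in(0,1]$, there is a procedure with $\Ot(1/\sqrt{p_0})$ uses that either fails or returns an output of the sampler, distributed as conditioned on acceptance. If $p\ge p_0$, it succeeds with high probability.
\end{enumerate}
\end{lemma}

\begin{lemma}[Multidimensional amplitude estimation~\cite{Ape}]\label{lem:multi}
Suppose a sampler of cost $\Ot(1)$ has output distribution $p$. With $\Ot(Q)$ uses we can, with high probability, list the non-zero entries of a vector within $\ell_\infty$-distance $O(1/Q)$ of $p$. With random access gates this takes time $\Ot(Q)$.
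\end{lemma}
We recall the construction to show where the gate is used. Take $Q$ to be a power of two. First, $\Ot(Q)$ samples reveal all outcomes $o$ with $p_o\ge1/Q$. Each observed outcome gets a register in uniform superposition over $x_o\in\{0,\dots,Q-1\}$. Sampling $o$ and reading $x_o$ by random access lets us accept with probability $\sum_op_ox_o/Q$. The conversion from probabilities to phases of~\cite{GAW}, repeated $Q$ times, applies the phase $\exp(\mathrm i\sum_op_ox_o)$. The result is a product state, and an inverse Fourier transform on each register estimates $p_o$. Medians boost the success probability.

\subsection{High precision}\label{sec:high}
\begin{theorem}\label{thm:high}
An $\eps$-equilibrium of an $s$-sparse game can be found with probability $1-\delta$ using $\Ot(s/\eps)$ quantum queries to a sparse oracle. With QCRAM and random access gates the time is also $\Ot(s/\eps)$.
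\end{theorem}
\begin{proof}
Suppose we have sampling access with bound $\rho$ to $d$. Draw $j\sim q$ and a uniform $r\in[s]$, and let $i$ be the position of the $r$-th non-zero entry in column $j$ of $B^\circ$. With probability $|B^\circ_{ij}d_j|/(\rho q_j)$ output $i$ together with the sign of $B^\circ_{ij}d_j$. In all other cases output $\bot$. The output distribution satisfies
\[
p_{i,+}-p_{i,-}=\frac{(B^\circ d)_i}{s\rho}.
\]
Lemma~\ref{lem:multi} with $Q=O(sh)$ thus gives $B^\circ d$ to error $\rho/h$. Apply Lemma~\ref{lem:lazy} with $\sigma=s$.
\end{proof}

\subsection{Low precision}\label{sec:low}
We now run Algorithm~\ref{alg:main} on the skew-symmetric matrix obtained from $B$ by making $T$ copies of every index. To \emph{activate $i$ at time $a$} means to put a fresh copy of $i$ in $G_{a+1}$. Below, $z_t$ and $S_t$ denote the vectors in $\R^N$ obtained by adding up the copies. Define
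\[
U_t=BS_t,\qquad M_t(i)=\max_{0\le\tau\le t}U_\tau(i),\qquad w_t=|B^\circ|S_t,
\]
with $M_t=0$ for $t<0$. Note that $\nrm{w_t}_1\le sT$. Lemma~\ref{lem:regret} gives an $R=\Ot(1)$ such that
\begin{equation}\label{eq:guard}
U_t(i)-U_a(i)\le R\quad\text{for all }t\ge a,\text{ if $i$ is activated at time $a$.}
\end{equation}

Our goal is $M_T(i)=\Ot(1)$ for \emph{all} $i$. Every $h$ rounds we activate a sample of the indices whose maximum has recently grown. The next $6h$ rounds can unfold in only a few essentially different ways. Hence, if no sampled index grows much further, few of the others do. The first lemma counts these possibilities. Put $k_h=h\min\{h,\sqrt s\}$.

\begin{lemma}[Few possible futures]\label{lem:net}
For $h\le T$ there is a family $\F_h$ of subsets of $[N]$, depending only on $B$ and the parameters, with $\ln|\F_h|=\Ot(k_h)$ and the following property. Let $p_1,\dots,p_r\in\Delta^N$ with $1\le r\le6h$, and let $f(i)=\max_{t\in[r]}(B(p_1+\dots+p_t))_i$. Then some $F\in\F_h$ satisfies
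\[
\{i:f(i)>R+4\}\subseteq F\subseteq\{i:f(i)>R\}.
\]
\end{lemma}
\begin{proof}
Let $P_t=p_1+\dots+p_t$ and $\theta=c/(\min\{h,\sqrt s\}\ln(NT))$, for a small constant $c$. Draw independent uniform $x_j\in[0,1)$ and put $\tilde P_t(j)=\theta\lfloor P_t(j)/\theta+x_j\rfloor$. For fixed $t$ the rounding errors are independent, have mean $0$, are bounded by $\theta$, and have variance at most $\min\{\theta^2,\theta P_t(j)\}$. So each entry of $B^\circ(\tilde P_t-P_t)$ has variance at most $\min\{s\theta^2,6h\theta\}\le6c/\ln(NT)$.

By the inequalities of Bernstein and Markov, some choice of the $x_j$ gives $\nrm{B^\circ(\tilde P_t-P_t)}_\infty\le1$ for all $t$, and $\nrm{\tilde P_r}_1\le12h$. The sequence $\tilde P_t$ is non-decreasing, so it is described by at most $12h/\theta$ pairs $(j,t)$, one for each increase by $\theta$. Add to this description the number $r$ and the $O(h)$ block values of the vectors $CP_t$, rounded to integers. The description has $\Ot(k_h)$ bits and determines a function $\tilde f$ within $2$ of $f$. Let $\F_h$ consist of all the sets $\{i:\tilde f(i)>R+2\}$ obtained in this way.
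\end{proof}

For every completed dyadic interval $J$ we store in QCRAM a tree of partial sums for sampling from $\sum_{t\in J}z_t$. We also store $\max_{t\in J}(CS_t)_i$ for each block, and a sampling tree for the current $S_a$.

\begin{lemma}[Estimating a running maximum]\label{lem:max}
Let $t\le a$ and $w\ge1$. After round $a$, given $i$ in superposition, we can do the following with high probability in time $\Ot(\sqrt{wT})$: distinguish $w_a(i)\le w$ from $w_a(i)>2w$, and, if $w_a(i)\le2w$, estimate $M_t(i)$ to error $L+3$.
\end{lemma}
\begin{proof}
Sampling from $S_a$ and querying one entry lets us accept with probability $w_a(i)/T$. So the first task is solved by Lemma~\ref{lem:ae} with $Q=O(\sqrt T)$.

For a dyadic interval $J$, let $w_J^+$ and $w_J^-$ be the total positive and negative contributions to $\sum_{\tau\in J}(B^\circ z_\tau)_i$, and let $w_J=w_J^++w_J^-$. Given a bound $w'\ge\max\{w_J,1\}$, Lemma~\ref{lem:ae} estimates $w_J^\pm$ to error $1/2$ in time $\Ot(\sqrt{|J|w'})$.

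Visit the at most $L$ maximal dyadic intervals in $(0,t]$, using $w'=2w$. Whenever the estimate $\tilde w_J$ exceeds $2$ and $|J|>1$, also visit both children of $J$, using $w'=\tilde w_J+1\le3w_J$. The expanded intervals of a given length are disjoint, so over these
\[
\sum_J\sqrt{|J|w_J}\le\Big(\sum_J|J|\sum_Jw_J\Big)^{1/2}\le\sqrt{2wT}.
\]
The total cost is therefore $\Ot(\sqrt{wT})$.

The visited but unexpanded intervals $J$ partition $(0,t]$ and have $w_J\le3$. For each of them, $(0,a_J]$ is a disjoint union of at most $L$ visited intervals. Adding their estimated increments gives a single number within $L+3$ of $(B^\circ S_\tau)_i$ for all $\tau\in J$. Add the stored maximum of $(CS_\tau)_i$ over $J$. Return the largest of these results and $0$.

A depth-first traversal keeps a working state of $\Ot(1)$ qubits. We run it coherently for a fixed number of steps, each a controlled Grover iteration or a controlled piece of arithmetic, writing the garbage of each step to fresh qubits. Only QCRAM is needed.
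\end{proof}

Let $\Gamma=R+10(L+3)$, $W=(2L+3)\Gamma$ and $\beta=1/(12L(4L+7))$. Consider a time $1\le a<T$, a power of two $h$ dividing $a$, and an integer $0\le j\le\log_2N$. Define
\begin{align*}
Y^-_{a,h,j}&=\{i:\ jW+\Gamma\le M_a(i)\le(j+1)W-\Gamma,\ \ M_a(i)-M_{a-6h}(i)\ge\Gamma-1\},\\
Y^+_{a,h,j}&=\{i:\ jW\le M_a(i)\le(j+1)W,\ \ M_a(i)-M_{a-6h}(i)\ge\Gamma/2\}.
\end{align*}
Estimates $\tilde M$ with error at most $\Gamma/10$ give a \emph{test} that accepts all of $Y^-$ and nothing outside $Y^+$. It accepts if $\tilde M_a\in[jW+\Gamma/2,(j+1)W-\Gamma/2]$ and $\tilde M_a-\tilde M_{a-6h}\ge0.7\Gamma$.

\begin{lemma}[Choosing indices to activate]\label{lem:hit}
Fix $(a,h,j)$ and the first $a$ rounds. In time $\Ot(T\sqrt{sk_h})$ we can list $\Ot(k_h)$ indices such that, with high probability, every $F\in\F_h$ with $|F\cap Y^-|>\beta|Y^+|$ contains a listed index.
\end{lemma}
\begin{proof}
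Split each block into \emph{classes} indexed by $w\in\{1,2,4,\dots,T\}$. Class $1$ consists of the $i$ with $w_a(i)\le1$, and class $w\ge2$ of those with $w/2<w_a(i)\le w$. Let $\beta'$ be $\beta$ divided by the total number of classes. Fix a class, and call its intersection with $F\cap Y^-$ a \emph{target} if that intersection has more than $\beta'|Y^+|$ elements. It suffices to hit all targets of each class. Let $K=\lceil5\ln(|\F_h|/\xi)\rceil=\Ot(k_h)$.

First suppose $w=1$ and the block has more than $2sT$ indices. Then the class contains at least half of the block. For every member $i$, the known running maximum of $(CS_t)_i$ is within $1$ of $M_t(i)$ for $t\le a$. Apply the test to these known numbers. If it rejects, there are no targets. If it accepts, the whole class lies in $Y^+$, so every target fills a $\beta'/2$ fraction of the block. Then $\lceil2K/\beta'\rceil$ uniform samples from the block hit all targets with high probability.

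In the other cases put $\pi_0=w/(2sT)$. We propose an index $i$ with probability $\pi(i)$, and reject with the remaining probability. For $w=1$ take $\pi(i)=\pi_0$ on the block. For $w\ge2$ take $\pi(i)=w_a(i)/(sT)$. To realize the latter, choose a column $l$ with probability $S_a(l)/T$, choose one of its $s$ slots uniformly, and keep the index $i$ in that slot with probability $|B^\circ_{il}|$. Members of the class have $\pi(i)\ge\pi_0$, so there are at most $1/\pi_0$ of them. Indices with $w_a(i)\le2w$ have $\pi(i)\le4\pi_0$.

Our sampler accepts a proposed index if it is not yet listed for this class, passes the weight check of Lemma~\ref{lem:max}, and passes the test. It costs $\Ot(\sqrt{wT})$. Erroneous acceptances have total probability $O(\xi)\ll\pi_0$.

For every power of two $f\le\min\{2K,1/\pi_0\}$ we run a \emph{stage} of $\lceil2f/\beta'\rceil$ attempts. An attempt applies amplitude amplification with $p_0=f\pi_0/2$ and lists the index returned, if any. The total time is
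\[
\sum_f\Ot\Big(f\cdot\frac{\sqrt{wT}}{\sqrt{f\pi_0}}\Big)=\Ot\big(T\sqrt{sK}\big).
\]

Let $\mathcal E$ be the event that every attempt whose acceptance probability is at least its $p_0$ returns a new element of $Y^+$. This event does not refer to any target, and it has high probability. Now fix a target $F'$, and consider the stage with the largest $f\le\min\{|F'|,2K\}$. As long as $F'$ has not been hit, the acceptance probability is at least $|F'|\pi_0/2\ge p_0$. Moreover, a returned index lies in $F'$ with conditional probability at least
\[
\frac{|F'|\pi_0/2}{4\pi_0|Y^+|+O(\xi)}\ge\frac{\beta'}{10}.
\]
If $|F'|\le2K$, then $|Y^+|<2f/\beta'$. On $\mathcal E$ the stage cannot miss $F'$, since it would then list more than $|Y^+|$ distinct elements of $Y^+$. If $|F'|>2K$, then $f>K$, and the probability that $\mathcal E$ holds and $F'$ is missed is at most $(1-\beta'/10)^{2K/\beta'}\le\xi/|\F_h|$. A union bound over the targets finishes the proof.
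\end{proof}

\begin{theorem}\label{thm:low}
On a quantum computer with QCRAM, an $\eps$-equilibrium of an $s$-sparse game can be found with probability $1-\delta$ using $\Ot(\sqrt s/\eps^2)$ time and queries to a sparse oracle.
\end{theorem}
\begin{proof}
Activate an arbitrary index at time $0$. After each round $a<T$, apply Lemma~\ref{lem:hit} to all triples $(a,h,j)$ and activate the listed indices. Assume that all subroutines succeed.

\emph{Correctness.} Say that $i\in Y^-_{a,h,j}$ \emph{escapes} from $(a,h,j)$ if $U_t(i)-U_a(i)>\Gamma$ for some $t\in(a,\min\{a+6h,T\}]$. Let $F$ be the set that Lemma~\ref{lem:net} assigns to the actual iterates in that interval. It contains every escaping index, and by \eqref{eq:guard} it contains no index activated at time $a$. Lemma~\ref{lem:hit} holds for all members of $\F_h$ at once. Hence at most $\beta|Y^+_{a,h,j}|$ indices escape from $(a,h,j)$.

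Let $Z_j=\{i:M_T(i)\ge jW\}$. We claim that every $i\in Z_{j+1}$ escapes from some triple $(a,h,j)$. For $0\le r\le2L+3$ let $t_r\ge 0$ be the first time at which $M_t(i)\ge jW+r\Gamma$. Since $U_t(i)$ changes by at most $1$ per round,
\[
jW+r\Gamma\le U_{t_r}(i)=M_{t_r}(i)<jW+r\Gamma+1,
\]
and the gaps $\ell_r=t_{r+1}-t_r$ lie in $[1,T]$. Start at $r=L+1$, and move to a neighbouring gap whenever it is more than twice as long as the current one. After fewer than $L$ moves we reach an $r\in[2,2L]$ with $\ell_{r-1},\ell_{r+1}\le2\ell_r$.

Let $h$ be the power of two with $\ell_r/2<h\le\ell_r$, and let $a$ be a multiple of $h$ with $t_r\le a<t_{r+1}$. Then $a-6h<t_{r-1}$ and $t_{r+2}<a+6h$. Also $jW+r\Gamma\le M_a(i)<jW+(r+1)\Gamma$. It follows that $i\in Y^-_{a,h,j}$ and $U_{t_{r+2}}(i)-U_a(i)>\Gamma$, which proves the claim.

Next fix $i$, $h$ and $j$, and consider the times $a$ with $i\in Y^+_{a,h,j}$. They fall into six residue classes modulo $6h$. Between consecutive such times in one class, $M_a(i)$ grows by at least $\Gamma/2$, while it stays in $[jW,(j+1)W]$. So each class has at most $4L+7$ of them. There are $L$ values of $h$, and $Y^+_{a,h,j}\subseteq Z_j$. Therefore
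\[
|Z_{j+1}|\le\beta\sum_{a,h}|Y^+_{a,h,j}|\le6L(4L+7)\beta\,|Z_j|=\frac{|Z_j|}2 .
\]
Thus $Z_j$ is empty for $j>\log_2N$, and $BS_T\le(1+\log_2N)We$. Since $W$ is polylogarithmic in $NT$, Lemma~\ref{lem:sym} applies to $S_T/T$ for a suitable $T=\Ot(1/\eps)$.

\emph{Complexity.} Using $k_h\le h^2$, the searches take time
\[
\sum_h\frac Th\,\Ot\big(T\sqrt{sk_h}\big)=\Ot(\sqrt s\,T^2).
\]
Using $k_h\le h\sqrt s$, the number of activated copies is $\sum_h(T/h)\Ot(k_h)=\Ot(\sqrt s\,T)$. So we can compute all iterates, all vectors $d_I$ and all sampling trees explicitly in time $\Ot(\sqrt s\,T^2)$.

We estimate an entry of $v_I$ when it is first needed. Entries that are never needed may be regarded as exact. By sampling from $|d_I|/\nrm{d_I}_1$, Lemma~\ref{lem:ae} achieves error $\nrm{d_I}_1/(2|I|)$ in time $\Ot(|I|)$, and this satisfies \eqref{eq:tol}. Each activated copy therefore costs at most $\sum_I\Ot(|I|)=\Ot(T)$. The total is again $\Ot(\sqrt s\,T^2)$.
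\end{proof}

\section{Lower bounds}\label{sec:lower}
We construct games in which a good strategy for Alice solves most of $k=\Theta(\min\{1/\eps^2,\sqrt s/\eps\})$ independent search problems, each with $\Theta(s)$ input bits.

Let $c=10^{-3}$ and $C_0=2^{34}$. For a power of two $r$ put
\[
b=4C_0r^2,\qquad p=C_0b,\qquad\theta=2r/b=1/\sqrt p .
\]
Choose the largest $r$ with $p\le\min\{s/8,c^2/\eps^2\}$. It exists once $s$ and $1/\eps$ exceed an absolute constant. Put $g=\lfloor s/(2p)\rfloor\ge4$, $q=\lfloor c\theta/\eps\rfloor\ge1$ and $k=pq$. Then $gb=\Theta(s)$, and $k=\Theta(\sqrt p/\eps)$ has the order stated above.

A \emph{character} of length $b$ or $p$ is a row of the Sylvester--Hadamard matrix of that order other than $e^T$. The matrix $A$ is block diagonal with $q$ \emph{components}, each built as follows.
\begin{itemize}
\item There are $b$ \emph{data columns}, and $p$ \emph{groups} of $g$ \emph{data rows}. The entries between them are $\pm1$. In each group one \emph{planted} row has sum $2r$ over the data columns, and the other rows have sum $0$.
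\item For each character $\chi$ of length $b$ there are two \emph{repair rows}, equal to $\pm\chi$ on the data columns and zero elsewhere.
\item For each character $\chi$ of length $p$ there are two \emph{check columns}, with entry $\theta\pm\chi_l/2$ in every row of group $l$.
\end{itemize}
The matrix is $s$-sparse, its dimensions are at most $s/\eps$, and the positions of its non-zero entries are fixed. The \emph{input} consists of the data entries. We draw it uniformly from all valid choices.

\begin{lemma}\label{lem:decode}
With probability at least $0.99$ over the input, the following holds for every $\eps$-equilibrium $(x,y)$. In all but $12ck$ of the $k$ groups, the planted row has strictly more weight in $x$ than each other row of its group.
\end{lemma}
\begin{proof}
Give weight $1/p$ to each planted row of a component. This yields payoff $\theta$ in the check columns and $\theta e+\zeta$ in the data columns, where $\zeta\perp e$. The planted rows are independent with mean $\theta e$, so $\mathbb E\nrm\zeta_2^2\le b/p=1/C_0$. The coefficients of $\zeta$ in the basis of characters have absolute sum at most $\nrm\zeta_2$. Repair rows of that total weight therefore cancel $\zeta$. By Markov's inequality, with probability $0.99$ the average of $\nrm\zeta_2$ over the components is at most $c$. After normalizing, we see that the value is then at least $(1-c)\theta/q$.

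Since $\eps\le c\theta/q$, the strategy $x$ earns at least $(1-2c)\theta/q$ in every column. Averaging over the data columns of a component shows that its planted rows have weight at least $(1-2c)/q$. So all non-planted rows together have weight at most $2c$.

Let $u\in\R^p$ list the weights of the groups of one component, and write $\nrm u_1=(1-2c)/q+\alpha$. The numbers $\alpha$ are non-negative and sum to at most $2c$ over the components. The check columns give $|\langle\chi,u\rangle|\le2\theta\alpha$ for all characters $\chi$. By Parseval, $u$ is within $\ell_2$-distance $2\theta\alpha$, and hence $\ell_1$-distance $2\alpha$, of the constant vector with the same sum. The $k$ group weights are thus within $\ell_1$-distance $\sum(2\alpha+|\alpha-2c/q|)\le8c$ of uniform. So $x$ is within $\ell_1$-distance $12c$ of the uniform distribution on the planted rows. Each group that violates the conclusion contributes at least $1/k$ to this distance.
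\end{proof}

\begin{theorem}\label{thm:lower}
There are constants $s_0,\eps_0>0$ such that for all $s\ge s_0$ and $\eps\le\eps_0$, finding an $\eps$-equilibrium of an $s$-sparse game with probability $2/3$ requires
\[
\Omega\big(\min\{\sqrt s/\eps^2,\ s/\eps\}\big)\ \text{quantum queries}\qquad\text{and}\qquad\Omega\big(\min\{s/\eps^2,\ s^{3/2}/\eps\}\big)\ \text{randomized queries}
\]
to a sparse oracle. This holds already for games with $n,m\le s/\eps$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:decode}, such an algorithm identifies the planted row of a uniformly random group with probability at least $2/3-0.01-12c>0.64$. Only queries to data entries carry information. We show that $\Omega(k\sqrt{gb})$ quantum queries and $\Omega(kgb)$ randomized queries are needed.

\emph{Quantum.} We use an averaged form of Ambainis's adversary method~\cite{Amb}. From a uniform input $X$ form $X'$ as follows. Choose a random group and a random non-planted row in it. Flip $r$ random $-1$ entries of that row and $r$ random $+1$ entries of the planted row. This defines a symmetric regular relation, so $(X,X')$ and $(X',X)$ have the same distribution. Given $X$, a fixed entry is flipped with probability at most $\pi_1=2r/(kb)$ if its row is planted, and at most $\pi_2=2r/(kb(g-1))$ otherwise.

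Let $\psi_X$ be the state of the algorithm and $\Psi=\mathbb E\langle\psi_X|\psi_{X'}\rangle$. Initially $\Psi=1$. At the end, the two distributions of the guess for the chosen group have expected total variation distance at least $1-2\cdot0.36$. Hence $|\Psi|\le1-0.28^2/2$ at the end.

Let $\Pi_o$ project on querying entry $o$. One query changes $\Psi$ by at most
\[
2\,\mathbb E\sum_{o:X_o\ne X'_o}\nrm{\Pi_o\psi_X}\,\nrm{\Pi_o\psi_{X'}}\le4\sqrt{\pi_1\pi_2}=O\Big(\frac1{k\sqrt{gb}}\Big).
\]
Here we split the sum according to whether the row of $o$ is planted in $X$ or in $X'$ (exactly one holds), and apply Cauchy--Schwarz to each part. The quantum bound follows.

\emph{Randomized.} Suppose the algorithm makes $Q$ queries. Embed a single unknown group at a random position and generate the other groups privately. Stop after $Q'=25Q/k$ queries to the unknown group. By Markov's inequality we still find its planted row with probability at least $0.6$.

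Let $\mathcal E_i$ be the event that this procedure outputs row $i$ or tries to read more than $20Q'/g$ entries of it. Averaged over $i\in[g]$, its probability is at least $0.6$ when $i$ is planted. It is at most $1/g+1/20\le0.3$ when all $g$ rows are uniformly random with sum $0$. So for some $i$, reading at most $20Q'/g$ entries of row $i$ distinguishes row sum $2r$ from row sum $0$ with advantage $0.3$.

During the first $b/4$ reads, the conditional probability of seeing $+1$ lies in $[1/3,2/3]$ for sum $0$, and differs by at most $4r/(3b)$ for sum $2r$. Each read thus adds $O(r^2/b^2)=O(1/b)$ to the relative entropy of the transcripts. Pinsker's inequality gives $Q'/g=\Omega(b)$, that is, $Q=\Omega(kgb)$.
\end{proof}

\section{Application to general LP-solving}\label{sec:lp}
Consider the LP $\mathrm{OPT}=\max\{b^Ty:Ay\le c,\ y\ge0\}$, where $A$, $b$ and $c$ are $s$-sparse with entries in $[-1,1]$. Suppose that the primal and the dual have optimal solutions of $\ell_1$-norm at most known bounds $R_p\ge1$ and $R_d$, and put $\gamma=R_p(R_d+1)/\eps$. For $|\alpha|\le R_p$, van Apeldoorn and Gily\'en~\cite[Lemma~12]{AG} show that knowing the value of the game\footnote{The middle entry of the second row is printed as $1$ in their final matrix. Their derivation and proof use $-1$.}
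\[
\begin{pmatrix}e^T&1&-1\\-e^T&-1&1\\-b^T&0&\alpha/R_p\\A&0&-c/R_p\end{pmatrix}
\]
to error $1/(6\gamma)$ lets one correctly conclude that $\mathrm{OPT}<\alpha$ or that $\mathrm{OPT}\ge\alpha-\eps$.

\begin{theorem}
Given sparse oracles for such an LP, $\mathrm{OPT}$ can be estimated to error $\eps$ with probability $1-\delta$ using $\Ot(\min\{\sqrt s\gamma^2,\,s\gamma\})$ quantum queries. The time is $\Ot(\sqrt s\gamma^2)$ with QCRAM, or $\Ot(s\gamma)$ if random access gates are also available. Here $\Ot$ also hides factors polylogarithmic in $\gamma$.
\end{theorem}
\begin{proof}
The first two rows of the game matrix form a known matrix that is constant on $O(1)$ blocks, and the rest is $(s+1)$-sparse. Its symmetrization therefore has the form $B^\circ+C$ assumed after Lemma~\ref{lem:sym}. The algorithms of Theorems~\ref{thm:high} and~\ref{thm:low} apply, and by Lemma~\ref{lem:sym} they also return the value of the game. Binary search over $\alpha$, with $\eps$ reduced by a constant factor, needs $O(\log(2R_p/\eps))$ such games.
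\end{proof}

\end{document}
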